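\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}
\title{A square-root inequality for Gaussian fermions\\ and the higher moments of fermionic shadows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a fermionic Gaussian state $\sigma$ with marginals $\sigma_1,\dots,\sigma_t$ satisfies $\Tr[\sqrt\sigma\,X_1\otimes\cdots\otimes X_t]\le\prod_i\Tr[\sqrt{\sigma_i}X_i]$ for all positive parity-even operators $X_i$, Gaussian or not. This inequality controls the moments of Haar random free-fermion measurements at every even order $t$. For a random Slater determinant $\phi$ of $\eta\le n/2$ particles in $n$ modes and any $\eta$-particle operator $X$, the $L^t$ norm of $\bra\phi X\ket\phi$ is at most $\sqrt{t-1}\,(\eta+1)^{(t-2)/2}$ times its $L^2$ norm. For a random Gaussian state and even $X$, the same holds with $2\sqrt n$ in place of $\eta+1$. The exponent is optimal in both cases. It follows that free-fermion measurements estimate purities and overlaps to constant error, and test whether two states are equal, with the optimal single-copy sample complexity up to a factor $\mathcal O(\eta^4)$ for $\eta$-particle states or $\mathcal O(n^2)$ for even states. The inequality also gives a single-letter formula for the regularized Gaussian fidelity of any real pure state of definite parity.
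\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Much of what can be learned by measuring a quantum state in a random basis is decided by a few moments of that basis \cite{HKP,Toolbox}. The second moment determines the classical shadow estimator, and the third determines its variance. The fourth enters as soon as a basis is reused, as it is in the sample-optimal protocols for overlaps and state certification \cite{ALL,BCL}. Higher moments govern the tails. For a Haar random basis of the whole Hilbert space, all of them are easy to bound.

Such a basis is far from native to fermions. The natural choice is a random free-fermion rotation followed by a measurement of occupation numbers. General Gaussian rotations give matchgate shadows \cite{ZRM,Wan,OGorman}. Low \cite{Low} showed that number-conserving rotations estimate reduced density matrices (RDMs) with an average variance set by the number of particles $\eta$ and not by the number of modes $n$. He also identified the obstacle to going further. These rotations are not $t$-designs on the many-body space, so the $t$-fold twirl has to be understood separately for each $t$, and he left every $t\ge3$ open.

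Later work has concentrated on the variance. Worst-case bounds are known for fidelities with Gaussian states \cite{Wan}, for Slater determinants and one-body observables \cite{WCL}, for individual $k$-RDM entries \cite{Koizumi}, and for observables of a given Majorana degree in terms of their operator norm \cite{West2}. At higher orders, the commutant and frame potentials of the matchgate group are known \cite{Helsen,STT}. To our knowledge, these results give no polynomial bound on the higher moments of a general observable. Its estimator is a polynomial of degree $2\eta$ in the random rotation, and hypercontractive estimates that use only the degree lose a factor exponential in $\eta$.

In this work, we show that the true loss is polynomial at every even order, and we find its exponent. The reason is a general property of Gaussian fermions. Call an operator \emph{even} if it commutes with fermion parity.

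\begin{thm}[Square-root inequality]\label{thm:sqrt}
Let $\sigma$ be a pure or mixed fermionic Gaussian state on finitely many modes, divided among $t$ parties, and let $\sigma_i$ be its marginal on party $i$. For all even positive semidefinite operators $X_i$ on the respective parties,
\begin{equation}\label{eq:sqrt}
\Tr\big[\sqrt\sigma\;X_1\otimes\cdots\otimes X_t\big]\le\prod_{i=1}^t\Tr\big[\sqrt{\sigma_i}\,X_i\big].
\end{equation}
\end{thm}

For a pure Gaussian state $\Phi$ and unit vectors $\psi_i$ of definite parity, this reads $|\langle\Phi|\psi_1\otimes\cdots\otimes\psi_t\rangle|^2\le\prod_i\bra{\psi_i}\sqrt{\sigma_i}\ket{\psi_i}$. With two parties, that is the Cauchy--Schwarz inequality and holds for every pure state. With more parties it is false in general. The four-mode state $(\ket{0000}+\ket{1111})/\sqrt2$, tested against the vacuum, gives $1/2$ on the left and $1/4$ on the right. What makes Theorem~\ref{thm:sqrt} useful is that the $X_i$ may be arbitrarily far from Gaussian.

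We apply it to two ensembles of bases, each with a dimension $D$ and a parameter $r$. The \emph{number-conserving ensemble} rotates the $\eta$-particle occupation basis by a Haar random $u\in\mathrm U(n)$, where we take $1\le\eta\le n/2$ by particle-hole symmetry. The \emph{matchgate ensemble} rotates the full occupation basis by a Haar random $u\in\mathrm O(2n)$. Respectively,
\begin{equation}\label{eq:r}
D=\binom n\eta,\quad r=1+\frac{\eta(n-\eta)}{n+1}\le\eta+1,
\qquad\text{and}\qquad
D=2^n,\quad r=\frac{4^n}{\binom{2n}n}\le2\sqrt n .
\end{equation}
An operator or state is \emph{admissible} if it is supported on the $\eta$-particle space in the first case, or is even in the second. Each basis vector is a uniformly random Slater determinant or pure Gaussian state $\phi$. We write
\begin{equation}
f_X(\phi)\doteq\bra\phi X\ket\phi,\qquad
\|f\|_{L^t}\doteq\big(\E_\phi|f|^t\big)^{1/t},\qquad
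\M[X]\doteq D\,\E_\phi\big[f_X(\phi)\ket\phi\bra\phi\big].
\end{equation}
The average over the outcome of measuring a state $\rho$ is $\E_\rho[f]\doteq D\,\E_\phi[f_\rho f]$, and the shadow estimator of an observable $O$ is $\hat O\doteq f_{\M^{-1}[O]}$.

\begin{thm}[Moments of free-fermion measurements]\label{thm:moments}
In either ensemble, for every admissible operator $X$, admissible state $\rho$ and even $t\ge2$,
\begin{align}
\|f_X\|_{L^t}&\le\sqrt{t-1}\;r^{(t-2)/2}\,\|f_X\|_{L^2},\label{eq:hyper}\\
\big(\E_\rho|f_X|^t\big)^{1/t}&\le\sqrt t\;r^{t/2}\,\|f_X\|_{L^2}.\label{eq:hyperstate}
\end{align}
A basis projector $X=\rho$ attains both bounds up to factors that depend only on $t$. Moreover, for every admissible $O$,
\begin{equation}\label{eq:shadow}
\big(\E_\rho|\hat O|^t\big)^{1/t}\le\sqrt{2t}\;r^{t/2}\sqrt{\Tr[O^\dagger O]} .
\end{equation}
\end{thm}

There is no restriction on the locality or rank of the operator, and the number-conserving bounds are uniform in $n$. At $t=2$, Eq.~\eqref{eq:hyperstate} is a variance bound, but our interest lies in the orders above it. By Markov's inequality they give tails of log-normal type: for every even $t$, the probability that $|\hat O|$ exceeds $(2r)^t\|\hat O\|_{L^2}$ is at most $(2r)^{-t^2/2}$. We prove the two theorems in three steps.

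In Section~\ref{sec:sqrt}, we prove Theorem~\ref{thm:sqrt}. We purify a bipartite Gaussian state with a mirror copy, and then cut the resulting four parties crosswise. This operation cannot decrease the left side of Eq.~\eqref{eq:sqrt}. Because covariance matrices of fermions are antisymmetric, it strictly increases an auxiliary function unless the state is a product. The strategy of reflecting an extremizer comes from chessboard estimates \cite{FILS} and from Lieb's solution of the flux phase problem \cite{Lieb}.

In Section~\ref{sec:hadamard}, we view a Gaussian unitary as a Gaussian state on twice as many modes. This bounds its trace against a product operator using only the diagonal blocks of its rotation matrix, much as Hadamard's inequality bounds a determinant one row at a time.

In Section~\ref{sec:moments}, we use Howe duality \cite{Howe,STT} to write the $t$-fold twirl as an average of Gaussian unitaries that mix the $t$ copies. The previous step then reduces every $t$ to $t=2$, without any Weingarten calculus. Exchanging the roles of modes and copies extends the result to a random matchgate circuit with arbitrary input and measurement.

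We then give two applications. Section~\ref{sec:purity} uses the fourth moment to estimate purities and overlaps of admissible states to constant error, and to certify them, within a factor $\mathcal O(r^4)$ of the lower bounds for arbitrary single-copy measurements. Section~\ref{sec:fidelity} determines the Gaussian fidelity of every even tensor power of a real pure state of definite parity. Section~\ref{sec:conclusion} discusses what remains open. The appendices contain an inequality for Haar integrals and some elementary estimates.

\subsection{Notation}

A party with $m$ modes has Hermitian Majorana operators $\gamma_1,\dots,\gamma_{2m}$ with $\{\gamma_a,\gamma_b\}=2\delta_{ab}$, and a parity operator $Q$. For $\vec p\subseteq[2m]$, let $\gamma_{\vec p}$ be the ordered product. Even operators are spanned by the $\gamma_{\vec p}$ with $|\vec p|$ even. Majorana operators of different parties anticommute. Even operators of different parties therefore commute, and we write their product as $X_1\otimes\cdots\otimes X_t$. This is the ordinary tensor product in the Jordan--Wigner representation, for any ordering of the parties. The Hilbert--Schmidt inner product and norm are $\langle X,Y\rangle$ and $\|X\|_2$.

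A Gaussian state has the form $\sigma=\prod_{j}\frac12(1+i\lambda_j\gamma_{2j-1}\gamma_{2j})$ with $|\lambda_j|\le1$, after an orthogonal change of the Majorana operators. It is determined by, and depends continuously on, its covariance matrix $C_{ab}=\frac i2\Tr\big[\sigma[\gamma_a,\gamma_b]\big]$, which ranges over all real antisymmetric matrices of operator norm at most one. The state is pure exactly when $C^2=-I$. Its marginals are Gaussian, and their covariances are the principal submatrices of $C$ \cite{Bravyi}.

Let $X\mapsto\bar X$ be the antilinear algebra automorphism that fixes every $\gamma_a$. It commutes with adjoints, preserves positivity and conjugates traces. It takes the Gaussian state with covariance $C$ to the one with covariance $-C$. It differs from complex conjugation in the occupation basis by the orthogonal change $\gamma_{2j}\mapsto-\gamma_{2j}$.

\section{The square-root inequality}\label{sec:sqrt}

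We begin with the canonical purification of a Gaussian state \cite{Araki}. The signs matter in what follows, so we derive them. On the $4^m$-dimensional Hilbert space of operators $Z$, let $\gamma_a$ act by left multiplication, and define
\begin{equation}
\gamma_a'Z\doteq i\,QZQ\,\gamma_a .
\end{equation}
Each $\gamma'_a$ is Hermitian and anticommutes with each $\gamma_b$, and $\gamma_a'\gamma_b'Z=Z\gamma_b\gamma_a$. Operators are thus the state vectors of the system together with a mirror copy. If $Y$ is even and $Y'$ is its copy on the mirror, then
\begin{equation}\label{eq:right}
\bar Y'Z=ZY^\dagger .
\end{equation}
The total parity acts as $Z\mapsto\pm QZQ$, so even operators are vectors of definite parity.

The construction respects the division into parties. If $W$ is even and supported outside party $i$, then the map $X\mapsto XW$ on operators of party $i$ intertwines the actions of the $\gamma_a$ and $\gamma_a'$ of that party. Hence, for even $X_i$, the projector onto the vector $X_1\otimes\cdots\otimes X_t$ is the product of the projectors onto the vectors $X_i$ of the doubled parties $(i,i')$.

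\begin{lem}[Purification]\label{lem:pur}
If $\sigma$ is Gaussian with covariance $C$, then the unit vector $\sqrt\sigma$ is a pure Gaussian state with covariance
\begin{equation}\label{eq:pur}
\begin{pmatrix}C&-S\\S&-C\end{pmatrix},\qquad S\doteq\sqrt{I+C^2}.
\end{equation}
\end{lem}
\begin{proof}
The statement is covariant under orthogonal changes of the $\gamma_a$, so assume that $\sigma$ is a product over modes. Then $\sqrt\sigma$ is a product of two-mode vectors of definite parity. Each has the form $x\ket{00}+y\ket{11}$ or $x\ket{01}+y\ket{10}$ and is Gaussian. The upper left block of Eq.~\eqref{eq:pur} is immediate, and the lower right block follows from Eq.~\eqref{eq:right}. Finally, the expectation of $i\gamma_a\gamma_b'$ is $-\Tr[\sqrt\sigma\gamma_a\sqrt\sigma\gamma_b]$. This equals $-\delta_{ab}(1-\lambda_j^2)^{1/2}$ when $a$ belongs to mode $j$.
\end{proof}

Now consider two parties, and write $C$ and $S$ in $2\times2$ block form. For even rank-one projectors $P_1,P_2$, define
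\begin{equation}
v(C;P_1,P_2)\doteq\Tr[\sqrt\sigma\,P_1\otimes P_2],\qquad
\kappa(C)\doteq\Tr S,\qquad
C^\sharp\doteq\begin{pmatrix}C_{11}&-S_{12}\\S_{21}&-C_{22}\end{pmatrix}.
\end{equation}

\begin{lem}[Crossed reflection]\label{lem:reflect}
The matrix $C^\sharp$ is a covariance matrix, and
\begin{equation}
v(C;P_1,P_2)\le v(C^\sharp;P_1,\bar P_2),\qquad\kappa(C)\le\kappa(C^\sharp).
\end{equation}
The second inequality is strict unless $C_{12}=0$.
\end{lem}
\begin{proof}
Group the four parties of the purification into $L=(1,2')$ and $R=(1',2)$. In the order $(1,2',1',2)$, the covariance in Eq.~\eqref{eq:pur} becomes
\begin{equation}\label{eq:crossed}
\begin{pmatrix}C^\sharp&B\\-B^T&-C^\sharp\end{pmatrix},\qquad
B=\begin{pmatrix}-S_{11}&C_{12}\\-C_{21}&S_{22}\end{pmatrix}.
\end{equation}
The marginal on $L$ is therefore the Gaussian state $\tau$ with covariance $C^\sharp$, and the marginal on $R$ is $\bar\tau$.

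Let $P=P_1\otimes P_2$. As $P$ has rank one, Eq.~\eqref{eq:right} gives
\begin{equation}\label{eq:square}
v(C;P_1,P_2)^2=\Tr[\sqrt\sigma P\sqrt\sigma P]
=\big\langle\sqrt\sigma,\,(P_1\bar P_2')(\bar P_1'P_2)\sqrt\sigma\big\rangle .
\end{equation}
The two bracketed factors are even projectors onto unit vectors $\psi_L$ and $\psi_R$. Take a Jordan--Wigner representation with $L$ before $R$, and a Schmidt decomposition $\sum_ks_k\ket{x_k}\ket{y_k}$ of the purification. By Cauchy--Schwarz, Eq.~\eqref{eq:square} is
\begin{align}
\Big|\sum_ks_k\langle\psi_L|x_k\rangle\langle\psi_R|y_k\rangle\Big|^2
&\le\sum_ks_k|\langle\psi_L|x_k\rangle|^2\sum_ks_k|\langle\psi_R|y_k\rangle|^2\nonumber\\
&=\Tr[\sqrt\tau\,P_1\otimes\bar P_2]\;\Tr[\sqrt{\bar\tau}\,\bar P_1\otimes P_2].
\end{align}
The last two traces are nonnegative and are complex conjugates of each other. Both equal $v(C^\sharp;P_1,\bar P_2)$, which proves the first inequality.

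The matrix in Eq.~\eqref{eq:crossed} squares to $-I$, so $I+(C^\sharp)^2=BB^T$. Thus $\kappa(C^\sharp)$ is the trace norm of $B$. Changing the sign of the first block column does not change this norm, and so
\begin{equation}
\kappa(C^\sharp)=\left\|\begin{pmatrix}S_{11}&C_{12}\\C_{21}&S_{22}\end{pmatrix}\right\|_1\ge\Tr S_{11}+\Tr S_{22}=\kappa(C).
\end{equation}
A real matrix whose trace equals its trace norm is symmetric and positive semidefinite. Equality therefore requires $C_{12}=C_{21}^T$. Antisymmetry of $C$ gives $C_{21}^T=-C_{12}$, so that $C_{12}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
Marginals of Gaussian states are Gaussian, so by induction it suffices to treat $t=2$. Each $X_i$ is a nonnegative combination of even rank-one projectors, so we may also take $X_i=P_i$.

The covariance matrices with the prescribed diagonal blocks $C_{11}$ and $C_{22}$ form a compact set. Among the maximizers of $v(\,\cdot\,;P_1,P_2)$ on this set, choose $C$ with the largest $\kappa$. The matrix $C^{\sharp\sharp}$ has the same diagonal blocks as $C$. By two applications of Lemma~\ref{lem:reflect}, it is also a maximizer, and $\kappa(C)\le\kappa(C^\sharp)\le\kappa(C^{\sharp\sharp})$. Our choice of $C$ forces equality, and hence $C_{12}=0$. The maximum is thus attained at $\sigma_1\otimes\sigma_2$, where it equals the right side of Eq.~\eqref{eq:sqrt}.
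\end{proof}

\section{Traces against Gaussian operators}\label{sec:hadamard}

In this section, we apply Theorem~\ref{thm:sqrt} to the doubled system. This removes the requirement that the $X_i$ be positive. For an even operator $X$ on $n$ modes and $c\in[-1,1]$, define $\nu_X(c)\ge0$ by
\begin{equation}\label{eq:nu}
\nu_X(c)^2\doteq\sum_{\vec p}\Big(\frac{1+c}2\Big)^{n-|\vec p|/2}\Big(\frac{1-c}2\Big)^{|\vec p|/2}\big|\Tr[\gamma_{\vec p}^\dagger X]\big|^2 .
\end{equation}
It interpolates between $\nu_X(1)=|\Tr X|$ and $\nu_X(0)=\|X\|_2$.

\begin{thm}[Hadamard-type bounds]\label{thm:hadamard}
Let $X_1,\dots,X_t$ be even operators on $t$ parties.

(a) If $\Phi$ is a pure Gaussian state with marginals $\sigma_i$, then
\begin{equation}\label{eq:kms}
\big|\bra\Phi X_1\otimes\cdots\otimes X_t\ket\Phi\big|^2\le\prod_i\Tr\big[\sqrt{\sigma_i}X_i\sqrt{\sigma_i}X_i^\dagger\big].
\end{equation}

(b) Let each party have $n$ modes, and let $U$ be an even Gaussian unitary with $U^\dagger\gamma_aU=\sum_bR_{ab}\gamma_b$. If the $i$th diagonal block of $R$ is $c_iI$ for each $i$, then
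\begin{equation}\label{eq:hadamard}
\big|\Tr[U\,X_1\otimes\cdots\otimes X_t]\big|\le\prod_i\nu_{X_i}(c_i).
\end{equation}
\end{thm}
\begin{proof}
Suppose that the operator $Z$ is a Gaussian unit vector of the doubled system, with marginal $\omega_i$ on $(i,i')$. A pure state is its own square root, so Theorem~\ref{thm:sqrt} gives
\begin{equation}\label{eq:doubled}
|\langle Z,X_1\otimes\cdots\otimes X_t\rangle|^2\le\prod_i\langle X_i,\sqrt{\omega_i}X_i\rangle .
\end{equation}

For (a), take $Z=\ket\Phi\bra\Phi$. Lemma~\ref{lem:pur} applies with $S=0$, so $\omega_i=\sigma_i\bar\sigma_i'$. By Eq.~\eqref{eq:right}, $\sqrt{\omega_i}$ maps $X_i$ to $\sqrt{\sigma_i}X_i\sqrt{\sigma_i}$.

For (b), take $Z=2^{-nt/2}U^\dagger$. This is a Gaussian unitary applied to the purification of the maximally mixed state, and so it is Gaussian. Its covariances within the system and within the mirror vanish, and the expectation of $i\gamma_a\gamma_b'$ is $-R_{ba}$. Hence $\omega_i=\prod_{a=1}^{2n}\frac12(1-ic_i\gamma_a\gamma_a')$. On even operators, $-i\gamma_a\gamma_a'$ acts as $X\mapsto\gamma_aX\gamma_a$. It multiplies $\gamma_{\vec p}$ by $-1$ if $a\in\vec p$ and by $+1$ otherwise. Expanding $X_i$ in the orthonormal basis $2^{-n/2}\gamma_{\vec p}$ gives $\langle X_i,\sqrt{\omega_i}X_i\rangle=2^{-n}\nu_{X_i}(c_i)^2$. The powers of two in Eq.~\eqref{eq:doubled} cancel.
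\end{proof}

The unitaries we need mix $t$ copies of the system. For $g\in\mathrm U(t)$, let $\Gamma(g)$ be the second quantization of $I_n\otimes g$, which applies $g$ to the $t$ copies of each mode. For real antisymmetric $K$,
\begin{equation}\label{eq:Gamma}
\Gamma(e^K)=\exp\Big(\frac14\sum_{a=1}^{2n}\sum_{i,j=1}^tK_{ij}\gamma_a^{(i)}\gamma_a^{(j)}\Big).
\end{equation}
A rotation $g_\theta$ of two copies by an angle $\theta$ saturates Eq.~\eqref{eq:hadamard}. Indeed, $\Gamma(g_\theta)=\prod_a\big(\cos\frac\theta2+\sin\frac\theta2\,\gamma_a^{(1)}\gamma_a^{(2)}\big)$, and $\prod_{a\in\vec p}\gamma_a^{(1)}\gamma_a^{(2)}=\gamma_{\vec p}^\dagger\otimes\gamma_{\vec p}$ for even $|\vec p|$. Terms with odd $|\vec p|$ have zero trace against $X\otimes X^\dagger$, so
\begin{equation}\label{eq:two}
\Tr[\Gamma(g_\theta)\,X\otimes X^\dagger]=\nu_X(\cos\theta)^2 .
\end{equation}
Since $\Gamma(g_\theta)$ is unitary, it follows that $\nu_\rho(c)\le1$ for every even state $\rho$.

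\section{Twirls of every order}\label{sec:moments}

We now turn to the $t$-fold twirl of a basis state. In the number-conserving ensemble, let $\G_t=\mathrm U(t)$ and $\chi(g)=\det(g)^{-\eta}$. In the matchgate ensemble, let $\G_t=\mathrm{SO}(t)$ and $\chi(g)=1$. We use the known identity
\begin{equation}\label{eq:howe}
\E_\phi\big[(\ket\phi\bra\phi)^{\otimes t}\big]=\frac1{d_t}\int_{\G_t}\chi(g)\,\Gamma(g)\,\mathrm dg .
\end{equation}
The Haar integral is an orthogonal projector whose range is spanned by the vectors $\phi^{\otimes t}$. Its rank in the two ensembles is
\begin{equation}\label{eq:dt}
d_t=\prod_{a=1}^\eta\prod_{b=1}^{n-\eta}\frac{t+a+b-1}{a+b-1}
\qquad\text{and}\qquad
d_t=2\prod_{0\le a<b\le n-1}\frac{t+a+b}{a+b},
\end{equation}
so that $d_1=D$. In the first case, skew Howe duality \cite{Howe} says that the vectors on which $\Gamma(g)$ acts as $\det(g)^\eta$ form the irreducible $\mathrm U(n)$-module with $\eta$ rows of length $t$. This module contains every $\phi^{\otimes t}$, and Schur's lemma gives Eq.~\eqref{eq:howe}. The second case is Eqs.~(9) and (10) of Ref.~\cite{STT}.

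\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Let $c_i(g)=|g_{ii}|$ on $\mathrm U(t)$ and $c_i(g)=g_{ii}$ on $\mathrm{SO}(t)$. We first check that admissible operators satisfy
\begin{align}
\big|\Tr[\Gamma(g)\,X_1\otimes\cdots\otimes X_t]\big|&\le\prod_i\nu_{X_i}(c_i(g)),&&g\in\G_t,\label{eq:point}\\
\chi(g)\Tr[\Gamma(g)\,X\otimes X^\dagger]&=\nu_X(c_1(g))^2,&&g\in\G_2.\label{eq:point2}
\end{align}
For matchgates these are Eqs.~\eqref{eq:hadamard} and \eqref{eq:two}. In the number-conserving case every copy holds $\eta$ particles. Multiplying $g$ on either side by a diagonal unitary therefore leaves $\chi(g)\Tr[\Gamma(g)X_1\otimes\cdots\otimes X_t]$ unchanged. In this way we can make every $g_{ii}$ nonnegative, so that Eq.~\eqref{eq:hadamard} applies. For $t=2$ we can bring $g$ to the form $g_\theta$ with $\cos\theta=|g_{11}|$.

Next, Eqs.~\eqref{eq:howe} and \eqref{eq:point2} identify the second moment as
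\begin{equation}
d_2\|f_X\|_{L^2}^2=\int_{\G_2}\nu_X(c_1(g))^2\,\mathrm dg .
\end{equation}
The law of $c_i$ on $\G_t$ has density at most $t-1$ with respect to its law on $\G_2$. On $\mathrm U(t)$, this is because $x=|g_{ii}|^2$ has density $(t-1)(1-x)^{t-2}$. On $\mathrm{SO}(t)$, the angle $\theta=\arccos g_{ii}$ has density proportional to $\sin^{t-2}\theta$, whose mean over $[0,\pi]$ is at least $1/(t-1)$ since $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$. Hence
\begin{equation}\label{eq:marginal}
\int_{\G_t}\nu_X(c_i(g))^2\,\mathrm dg\le(t-1)\,d_2\|f_X\|_{L^2}^2 .
\end{equation}

Now take half of the $X_i$ equal to $X$ and half equal to $X^\dagger$, and note that $\nu_{X^\dagger}=\nu_X$. The $i$th factor in Eq.~\eqref{eq:point} depends only on the $i$th column of $g$. By Lemma~\ref{lem:columns} of Appendix~\ref{app:haar}, the integral of their product is at most the product of their $L^2$ norms. Eqs.~\eqref{eq:howe}, \eqref{eq:point} and \eqref{eq:marginal} then give
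\begin{equation}\label{eq:exact1}
\E_\phi|f_X|^t\le(t-1)^{t/2}\,\frac{d_2^{t/2}}{d_t}\,\|f_X\|_{L^2}^t .
\end{equation}
For the average in the state $\rho$, add one more copy carrying $\rho$, and bound its factor by $\nu_\rho\le1$. The same argument on $\G_{t+1}$ gives
\begin{equation}\label{eq:exact2}
\E_\rho|f_X|^t\le t^{t/2}\,\frac{d_1d_2^{t/2}}{d_{t+1}}\,\|f_X\|_{L^2}^t .
\end{equation}
If $X=\rho$ is a basis projector, then $\E_\phi f_X^j=1/d_j$ for every $j$. Both inequalities then become equalities once the prefactors $(t-1)^{t/2}$ and $t^{t/2}$ are removed.

It remains to estimate the ratios of dimensions. With $r_j\doteq d_1d_j/d_{j+1}$,
\begin{equation}
\frac{d_2^{t/2}}{d_t}=\frac{r_1\cdots r_{t-1}}{r_1^{t/2}},\qquad
\frac{d_1d_2^{t/2}}{d_{t+1}}=\frac{r_1\cdots r_t}{r_1^{t/2}} .
\end{equation}
Lemma~\ref{lem:dims} of Appendix~\ref{app:dims} shows that $r_1=r$ and $\alpha_jr^j\le r_j\le r^j$, where $\alpha_j>0$ depends only on $j$. The two ratios are thus at most $r^{t(t-2)/2}$ and $r^{t^2/2}$, and are of this order for fixed $t$. This proves Eqs.~\eqref{eq:hyper} and \eqref{eq:hyperstate} and their sharpness. The same lemma gives $\M^{-1}\le2D$. Therefore $\|\hat O\|_{L^2}^2=\langle O,\M^{-1}[O]\rangle/D\le2\|O\|_2^2$, and Eq.~\eqref{eq:shadow} follows.
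\end{proof}

\subsection{Arbitrary inputs and measurements}

So far, the state being twirled has been Gaussian. We now remove this restriction for the matchgate group. For $u=e^K\in\mathrm{SO}(2n)$, let $U=\exp(\frac14\sum_{a,b}K_{ab}\gamma_a\gamma_b)$. The matrix entries of the channel $X\mapsto UXU^\dagger$ in the basis $\gamma_{\vec p}$ are the minors of $u$. Hence $\Tr[OU\rho U^\dagger]$ is a linear combination of minors for any $O$ and $\rho$. The next theorem says that no such function has much heavier tails than the characteristic polynomial, whose moments were computed by Keating and Snaith \cite{KS}.

\begin{thm}[Moments of matchgate channels]\label{thm:minors}
Let $u$ be Haar random in $\mathrm{SO}(2n)$, and let $h(u)$ be any linear combination of minors of $u$ of sizes $0,\dots,2n$. For every even $t\ge2$, with $h_0(u)=\det(I+u)$,
\begin{equation}
\|h\|_{L^t}\le\sqrt{t-1}\,\frac{\|h_0\|_{L^t}}{\|h_0\|_{L^2}}\,\|h\|_{L^2}\le\sqrt{t-1}\,(2n+1)^{(t-2)/2}\,\|h\|_{L^2}.
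\end{equation}
\end{thm}
Since $h_0$ is the sum of the principal minors, the first bound is optimal up to the factor $\sqrt{t-1}$.
\begin{proof}
The operator $U$ is a real combination of even monomials. Thus $\bar U=U$, and the coefficients of $U^\dagger$ equal those of $U$ up to fixed signs. Every minor is consequently a quadratic form in these coefficients, and $h(u)=\Tr[A\,U\otimes U]$ for an even operator $A$ on two copies. The automorphisms that mix the two copies by an element of $\mathrm O(2)$ fix $U\otimes U$. Averaging over them, we may assume that they fix $A$. The complex conjugate of $h$ is represented by $\bar A$, which is also invariant.

Take $2t$ copies, grouped into $t$ parties of two copies each. The operators $\gamma_a^{(j)}$ can equally be read as $2n$ copies, labeled by $a$, of a system with $t$ modes. This exchange is the idea behind the color-flavor transformation \cite{Zirnbauer}. By Eq.~\eqref{eq:Gamma}, it turns $U^{\otimes2t}$ into $\Gamma(u)$, so Eq.~\eqref{eq:howe} becomes
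\begin{equation}\label{eq:dual}
\E_u\big[U^{\otimes2t}\big]=e_t\,\E_\phi\big[\ket\Phi\bra\Phi\big],\qquad
e_t=2\prod_{0\le a<b\le t-1}\frac{2n+a+b}{a+b},
\end{equation}
where $\Phi=\phi^{\otimes2n}$ and $\phi$ is a random pure Gaussian state on $t$ modes. Taking the trace and using $(\Tr U)^2=h_0(u)$ gives $e_t=\E_u[h_0^t]$.

The marginal of $\Phi$ on party $i$ depends only on the entry $\lambda_i=C_{2i-1,2i}$ of the covariance $C$ of $\phi$. Call it $\sigma_{\lambda_i}$, and let $\mu(\lambda)\doteq\Tr[\sqrt{\sigma_\lambda}A\sqrt{\sigma_\lambda}A^\dagger]^{1/2}$. Invariance of $A$ under reflections gives $\mu(-\lambda)=\mu(\lambda)$, and so $\bar A$ defines the same function. Eqs.~\eqref{eq:kms} and \eqref{eq:dual} yield
\begin{equation}\label{eq:minorbound}
\E_u|h|^t\le e_t\,\E_\phi\prod_{i=1}^t\mu(\lambda_i).
\end{equation}

When $t=2$, the block of $C$ between the two parties is $(1-\lambda_1^2)^{1/2}$ times an orthogonal matrix, and $|\lambda_1|<1$ almost surely. An $\mathrm O(2)$ transformation of the second party, which fixes $\bar A$, brings this block to $-(1-\lambda_1^2)^{1/2}I$. Then $C^2=-I$ forces $\lambda_2=-\lambda_1$, so $\Phi$ becomes the purification of $\sigma_{\lambda_1}$ in Lemma~\ref{lem:pur}. By Eq.~\eqref{eq:right}, $\bra\Phi A\otimes\bar A\ket\Phi=\mu(\lambda_1)^2$. Hence $\E_u|h|^2=e_2\,\E\,\mu(\lambda_1)^2$, with the average taken at $t=2$.

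For general $t$, write $C=g^TJg$, where $J$ is the covariance of the vacuum and $g$ is Haar random in $\mathrm O(2t)$. Then $\lambda_i$ depends only on columns $2i-1$ and $2i$ of $g$. As $\mu$ is even, we may restrict $g$ to $\mathrm{SO}(2t)$ by changing the sign of one column. Given column $2i$, the variable $\lambda_i$ is one coordinate of a uniform unit vector in $\mathbb R^{2t-1}$. Its density is proportional to $(1-\lambda^2)^{t-2}$, and is at most $t-1$ times the uniform density found at $t=2$. Lemma~\ref{lem:columns} now bounds Eq.~\eqref{eq:minorbound} by $e_t\big((t-1)\E_u|h|^2/e_2\big)^{t/2}$, which is the first claim. The second follows from $e_2=2(2n+1)$ and $e_t\le2(2n+1)^{t(t-1)/2}$.
\end{proof}

\section{Purity, overlap and certification}\label{sec:purity}

Quadratic functions of a state are estimated by comparing many outcomes taken in the same basis \cite{Cross,ALL,BCL}. The error of such a protocol involves the fourth moment of the ensemble, which we can now bound.

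Let $\rho$ and $\rho'$ be admissible states, and let $\Delta=\rho-\rho'$. Draw a random basis with projectors $\Pi_z=\ket{\phi_z}\bra{\phi_z}$ and measure $N$ copies of each state in it. Let $\hat q_1\in\mathbb R^D$ be the difference of the two empirical distributions. Repeat with fresh copies in the same basis to obtain $\hat q_2$, and output
\begin{equation}
W\doteq\hat q_1^{\,T}\beta\,\hat q_2,\qquad\beta_{zz'}\doteq\Tr\big[\Pi_z\M^{-1}[\Pi_{z'}]\big].
\end{equation}
The kernel $\beta$ does not depend on the basis, so only the outcomes need to be recorded. In the number-conserving case it is given by Low's estimation matrix at $k=\eta$ \cite{Low}, namely $\beta_{zz'}=(-1)^{\eta-s}\binom{n-\eta+s}{s}/\binom\eta s$ with $s=|z\cap z'|$.

\begin{thm}[Estimator for distances and purities]\label{thm:purity}
In either ensemble and for any $\epsilon>0$, the average of $W$ over $\lceil9r^4/\epsilon^2\rceil$ independent bases is an unbiased estimator of $\|\Delta\|_2^2$ with root-mean-square error at most
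\begin{equation}
\epsilon\Big(\|\Delta\|_2^2+\frac{\sqrt D}N\Big).
\end{equation}
The same holds with $\Delta=\rho$ if the second state is omitted.
\end{thm}
\begin{proof}
Let $\mathcal D$ be the dephasing channel of the chosen basis. It is an average of conjugations by rotations from the ensemble, so it commutes with $\M$. Given the basis, each $\hat q_j$ has mean $q_z=f_\Delta(\phi_z)$. With $Y=\M^{-1/2}[\Delta]$, commutation gives
\begin{equation}
(\beta q)_z=\hat\Delta(\phi_z),\qquad
q^T\beta q=\|\mathcal D[Y]\|_2^2=\sum_zf_Y(\phi_z)^2 .
\end{equation}
Thus $\E W=D\|f_Y\|_{L^2}^2=\langle Y,\M[Y]\rangle=\|\Delta\|_2^2$.

Let $\tau=(\rho+\rho')/2$, or $\tau=\rho$ if there is one state, and put $w_z=f_\tau(\phi_z)$. Given the basis, the covariance matrix of $\hat q_j$ is at most $\frac2N\operatorname{diag}(w)$. As $\hat q_1$ and $\hat q_2$ are conditionally independent,
\begin{equation}
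\E[W^2\,|\,\text{basis}]\le(q^T\beta q)^2+\frac4N\sum_zw_z(\beta q)_z^2+\frac4{N^2}\sum_{z,z'}w_zw_{z'}\beta_{zz'}^2 .
\end{equation}
We average the three terms over the basis. By convexity and Eq.~\eqref{eq:hyper} at $t=4$, the first has mean at most $D^2\,\E_\phi f_Y^4\le9r^4\|\Delta\|_2^4$. The sum in the second has mean $\E_\tau\hat\Delta^2\le4r^2\|\Delta\|_2^2$ by Eq.~\eqref{eq:shadow}. For the third, use $2w_zw_{z'}\le w_z^2+w_{z'}^2$ and $\sum_{z'}\beta_{zz'}^2\le\|\M^{-1}[\Pi_z]\|_2^2\le4D^2$. Since $\nu_\tau\le1$, we also have $\E\sum_zw_z^2=D\|f_\tau\|_{L^2}^2\le D/d_2=r/D$. Altogether,
\begin{equation}
\E W^2\le9r^4\|\Delta\|_2^4+\frac{16r^2\|\Delta\|_2^2}N+\frac{16rD}{N^2}
\le9r^4\Big(\|\Delta\|_2^2+\frac{\sqrt D}N\Big)^2,
\end{equation}
where the last step uses $r\ge4/3$. Averaging over independent bases completes the proof.
\end{proof}

With $N=\lceil\sqrt D\rceil$, we obtain the purity $\Tr\rho^2$ to any constant additive error from $\mathcal O(r^4\sqrt D)$ copies. Polarization gives the overlap $\Tr[\rho\rho']$ at the same cost, even if the states are held on separate devices that share only the list of bases. For certification, $\|\Delta\|_1\ge\delta$ implies $\|\Delta\|_2^2\ge\delta^2/D$. Taking $N=\lceil D^{3/2}/\delta^2\rceil$ and a small constant $\epsilon$, Chebyshev's inequality separates this case from $\rho=\rho'$ using $\mathcal O(r^4D^{3/2}/\delta^2)$ copies.

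Arbitrary adaptive single-copy measurements need $\Omega(\sqrt D)$ copies for purity and overlap \cite{CCHL,ALL}. For small $\delta$ they need $\Omega(D^{3/2}/\delta^2)$ copies for certification, even when $\rho'$ is maximally mixed \cite{CHLL}. These bounds apply to the $\eta$-particle space, and to even states through a single parity sector. For all three tasks, interactions in a single-copy measurement can therefore save at most a factor $\mathcal O(\eta^4)$ or $\mathcal O(n^2)$ in the worst case.

\section{Gaussian fidelity of tensor products}\label{sec:fidelity}

Theorem~\ref{thm:sqrt} also bears on a question from classical simulation. The Gaussian fidelity of a pure state $\psi$ is $F(\psi)\doteq\max_\phi|\langle\phi|\psi\rangle|^2$, where $\phi$ ranges over pure Gaussian states. Its inverse is a lower bound on the Gaussian extent, which sets the cost of simulating free-fermion circuits by decomposing their input into Gaussian states. This motivates the study of both quantities on tensor products \cite{DK,CS}, where multiplicativity results are known for four-mode factors \cite{DK,RS}.

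A priori, a Gaussian state can correlate any number of factors to improve its overlap. We show that for copies of a real state, correlating them in pairs is already optimal. Define
\begin{equation}
G(\psi)\doteq\max_{\sigma}\bra\psi\sqrt\sigma\ket\psi,
\end{equation}
where $\sigma$ ranges over all Gaussian states of a single copy, pure or mixed. Let $\bar\psi$ be the state whose projector is $\overline{\ket\psi\bra\psi}$.

\begin{thm}[Regularized Gaussian fidelity]\label{thm:fidelity}
The following hold for pure states of definite parity on any number of modes.

(a) $F(\psi_1\otimes\cdots\otimes\psi_t)\le\prod_iG(\psi_i)$, and $F(\psi\otimes\bar\psi)=G(\psi)^2$.

(b) If $\psi$ has real amplitudes in the occupation basis, then $F(\psi^{\otimes t})=G(\psi)^t$ for every even $t$, and $\lim_{t\to\infty}F(\psi^{\otimes t})^{1/t}=G(\psi)$.

(c) For a family closed under $\psi\mapsto\bar\psi$, the fidelity is multiplicative on all tensor products of members if and only if $F=G$ on the family.

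(d) If $F(\psi)\ge1/2$, then $F(\psi)=G(\psi)$.
\end{thm}
\begin{proof}
The upper bound in (a) is Theorem~\ref{thm:sqrt} for pure $\sigma$, and $G(\bar\psi)=G(\psi)$. Conversely, as in Eq.~\eqref{eq:square}, the purification of $\sigma$ has squared overlap $\bra\psi\sqrt\sigma\ket\psi^2$ with $\psi\otimes\bar\psi$. It is Gaussian by Lemma~\ref{lem:pur}.

Products of Gaussian states are Gaussian, so $F$ is supermultiplicative. Together with (a), this proves (c). If $\psi$ is real, then $\bar\psi$ differs from $\psi$ by an orthogonal change of Majorana operators. Hence $F(\psi^{\otimes2})=G(\psi)^2$, and the formula for even $t$ follows. For odd $t$ we have $F(\psi)G(\psi)^{t-1}\le F(\psi^{\otimes t})\le G(\psi)^t$, which gives the limit in (b).

For (d), clearly $F\le G$. Any $\sqrt\sigma$ has a Gaussian eigenbasis $\phi_z$, labeled by bit strings, with eigenvalues $w_z=\prod_jx_j(z_j)$, where $x_j\ge0$ and $x_j(0)^2+x_j(1)^2=1$. The probabilities $|\langle\phi_z|\psi\rangle|^2$ are at most $F=F(\psi)$ and are supported on strings of one parity. Two such strings differ in at least two places, so by Cauchy--Schwarz their eigenvalues sum to at most one. Let $w\ge w'$ be the two largest eigenvalues of that parity, with $w'=0$ if there is only one. Then $\bra\psi\sqrt\sigma\ket\psi\le wF+w'(1-F)\le(w+w')F\le F$.
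\end{proof}

The condition $F=G$ is the fermionic counterpart of the stabilizer-aligned states of Bravyi \emph{et al.} \cite{Aligned}, who proved the corresponding multiplicativity criterion for the stabilizer fidelity.

\section{Conclusion}\label{sec:conclusion}

Random free-fermion bases are not designs. We have shown that for an arbitrary admissible observable this costs only a polynomial factor in each even moment, and that the factor depends on the particle number alone when that number is conserved. Relative to the second moment, the worst observable is a basis projector, up to a constant depending on the order. All of this follows from one inequality for the square root of a Gaussian state, which also yields the regularized Gaussian fidelity of real states of definite parity.

Several questions remain. Our results concern sample complexity, and they do not make the estimator of a general observable efficient to compute. They assume Haar random rotations, and we have not treated discrete or shallow ensembles. We do not know whether the overhead $r^4$ in Section~\ref{sec:purity} is necessary, since our proof does not use the averaging over outcomes within one basis. For complex states, Theorem~\ref{thm:fidelity} gives only an upper bound on the regularized fidelity in general. Finally, it would be interesting to know whether Theorem~\ref{thm:sqrt} holds with the square root replaced by any power between $0$ and $1/2$.

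\appendix

\section{Haar integrals of functions of columns}\label{app:haar}

For the orthogonal group, inequalities of the following type are due to Barthe, Cordero-Erausquin, Ledoux and Maurey \cite{BCLM}, building on the heat flow method of Carlen, Lieb and Loss \cite{CLL}. We include the argument in order to cover the unitary group as well.

\begin{lem}\label{lem:columns}
Let $H_1,\dots,H_t\ge0$ be continuous functions on $\mathrm U(m)$ or $\mathrm{SO}(m)$ that depend on pairwise disjoint sets of columns. Then, for normalized Haar measure,
\begin{equation}
\int\prod_iH_i\,\mathrm dg\le\prod_i\Big(\int H_i^2\,\mathrm dg\Big)^{1/2}.
\end{equation}
\end{lem}
\begin{proof}
By approximation, assume $H_i>0$. The Lie algebra has the orthonormal basis $(E_{jk}-E_{kj})/\sqrt2$ with $j<k$, together with $i(E_{jk}+E_{kj})/\sqrt2$ and $iE_{jj}$ in the unitary case. For a basis element $A$, let $\partial_A$ be the derivative along $g\mapsto ge^{sA}$, and let $\mathcal L=\sum_A\partial_A^2$. Put $\ell_i=\ln(e^{s\mathcal L}H_i^2)$ for $s>0$.

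The Laplacian $\mathcal L$ commutes with right translations. Hence $\partial_A\ell_i=0$ unless $A$ moves a column on which $H_i$ depends. Each $A$ moves at most two columns, so $|\sum_i\nabla\ell_i|^2\le2\sum_i|\nabla\ell_i|^2$. Using $\partial_s\ell_i=\mathcal L\ell_i+|\nabla\ell_i|^2$ and integrating by parts,
\begin{equation}
\frac{\mathrm d}{\mathrm ds}\int e^{\frac12\sum_i\ell_i}\,\mathrm dg
=\int e^{\frac12\sum_i\ell_i}\Big(\frac12\sum_i|\nabla\ell_i|^2-\frac14\Big|\sum_i\nabla\ell_i\Big|^2\Big)\mathrm dg\ge0 .
\end{equation}
As $s\to0$, the integral tends to the left side of the claim. As $s\to\infty$, it tends to the right side, because the group is compact and connected.
\end{proof}

\section{Dimension ratios and channel eigenvalues}\label{app:dims}

\begin{lem}\label{lem:dims}
In either ensemble, $r_j=d_1d_j/d_{j+1}$ satisfies $r_1=r\ge4/3$ and $\alpha_jr^j\le r_j\le r^j$, where $\alpha_j>0$ depends only on $j$. On admissible operators, every eigenvalue of $\M$ is at least $1/(2D)$.
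\end{lem}
\begin{proof}
In the number-conserving case, Eq.~\eqref{eq:dt} telescopes to $d_{j+1}/d_j=\binom{n+j}\eta/\binom{\eta+j}\eta$. Hence
\begin{equation}
r_j=\prod_{i=1}^j\frac{(\eta+i)(n-\eta+i)}{i(n+i)}=\prod_{i=1}^j\Big(1+\frac{\eta(n-\eta)}{i(n+i)}\Big).
\end{equation}
The first factor is $r\ge1+\frac{n-1}{n+1}\ge\frac43$, and the $i$th lies between $r/i^2$ and $r$. The eigenvalues of $\M$ are $\binom{n+1}k^{-1}$ for $0\le k\le\eta$ \cite{Low,Koizumi}. As $\eta\le n/2$, we have $\binom{n+1}k\le\binom{n+1}\eta=\frac{n+1}{n+1-\eta}D\le2D$.

In the matchgate case, $d_{j+1}/d_j=\prod_{b=1}^{n-1}\frac{j+2b}{j+b}$. Hence
\begin{equation}
r_j=\prod_{b=0}^{n-1}\Big(1+\frac j{j+2b}\Big).
\end{equation}
At $j=1$ this is $4^n/\binom{2n}n=r\ge2$. Bernoulli's inequality bounds each factor by $(1+\frac1{1+2b})^j$, so $r_j\le r^j$. Taking logarithms gives $\ln r_j=\frac j2\ln n+\mathcal O_j(1)$, which proves the lower bound.

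The eigenvalue of $\M^{-1}$ on monomials of degree $2k$ is $\binom{2n}{2k}/\binom nk$ \cite{ZRM,Wan}. It is symmetric under $k\mapsto n-k$, so assume $n\ge2k$. At $n=2k$ it is at most $2^n$, because $4^{-m}\binom{2m}m$ decreases with $m$. Increasing $n$ by one multiplies it by $\frac{2n+1}{2n-2k+1}\le2$. It is therefore always at most $2^n=D$.
\end{proof}

\end{document}
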